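# EP-GIG Priors in Bayesian Logistic Regression: Assuming LPN, Only the Log-Concave Ones Are Tractable for All Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the posterior of a logistic regression with independent sparsity priors can be computed when the data come from the Bayesian model itself. Fix any symmetric prior that satisfies mild regularity conditions and whose penalty is smooth and nonconvex on some interval. We construct designs, with polynomially bounded integer entries, on which the data determine one regression coefficient up to a vanishing error. Yet if learning parity with noise (LPN) is hard for polynomial-size circuits, no efficient method can distinguish that coefficient from a fresh draw from the prior. The Bayes rule then finds its sign with probability tending to one, efficient rules do no better than a coin, and efficient posterior samplers have total variation error tending to one. Under the same assumption, an exponential power–generalized inverse Gaussian (EP-GIG) prior admits efficient posterior sampling for all designs if and only if it is log-concave. In particular, every EP-GIG prior of order $q<2$ is intractable, and so is the horseshoe.

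**Keywords:** sparsity priors, nonconvex penalties, logistic regression, posterior sampling, average-case hardness, learning parity with noise.

## 1. Introduction

We study binary regression on training data $\{(\mathbf x_i,y_i)\}_{i=1}^n$ under the model

$$
b_1,\dots,b_p\stackrel{iid}{\sim}f,\qquad P(y_i=1\mid \mathbf b)=\frac1{1+\exp(-\mathbf x_i^T\mathbf b)},\tag{1}
$$

with conditionally independent labels. The posterior mode minimizes the logistic loss plus the penalty $-\sum_j\log f(b_j)$. A log-concave prior gives a convex penalty, and its posterior can be sampled in polynomial time for every design $\mathbf X=[\mathbf x_1,\dots,\mathbf x_n]^T$ (Applegate and Kannan, 1991; Lovász and Vempala, 2007).

The Laplace prior of the Bayesian lasso (Park and Casella, 2008) is log-concave, but most of its successors are not. These include the horseshoe (Carvalho et al., 2010), the sparse normal-gamma priors (Griffin and Brown, 2010) and the generalized double Pareto prior (Armagan et al., 2013). Zhang et al. (2012) introduced the EP-GIG family, which contains several of them. They proved that it induces nonconvex penalties when $q\le1$, and applied it to (1). They estimated the mode by EM, as an alternative to fully Bayesian computation. This leaves open whether the full posterior remains computable once convexity is given up.

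Positive results for sparse posteriors restrict the design. Yang et al. (2016), Montanari and Wu (2024) and Kumar et al. (2025, 2026) obtain polynomial-time samplers for linear regression with variable-selection priors, under conditions of the kind that random designs satisfy.

On the negative side, minimizing a convex loss plus a concave penalty is NP-hard for adversarial data (Chen et al., 2017). Zhang et al. (2014) proved a computational lower bound for sparse linear regression with an adversarial coefficient vector. A Bayesian can reply that such instances are improbable under the model. The closest earlier result is that of Gupta et al. (2024), who showed from one-way functions that posterior sampling can be hard on typical data. Their prior is a specially built high-dimensional distribution that encodes the one-way function. For independent priors and Gaussian designs, Barbier et al. (2019) located regimes where message passing is suboptimal, and hardness there is a conjecture.

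In this paper the prior is any fixed regular density with a nonconvex penalty, and the data are drawn from (1). Only the design is ours to choose, and it is chosen before the coefficients are drawn. Our results are the following.

1. Theorem 1 gives designs on which a coefficient can be estimated consistently although, under LPN, it is computationally independent of the data.
2. Theorem 2 deduces, under LPN, that on these designs efficient sign decisions and efficient posterior samplers have the largest possible asymptotic error.
3. Theorem 3 shows, under LPN, that an EP-GIG prior is tractable for all designs exactly when it is log-concave.

The proof turns a small failure of convexity into a source of hidden random bits. It then uses the labels to disclose chosen parities of those bits. The second step borrows three ideas from cryptography: local randomized encodings (Applebaum et al., 2006), convolution of lattice distributions (Peikert, 2010), and rounding as a source of noise (Banerjee et al., 2012).

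Section 2 gives the definitions, Section 3 states the theorems, and Section 4 describes the construction. Section 5 concludes. All proofs are in Appendix A, and Appendix B lists examples.

## 2. Preliminaries

### 2.1 EP-GIG Distributions

An EP-GIG prior of order $q>0$ is the marginal law of $b$ when

$$
p(b\mid\eta)\propto \eta^{-1/q}e^{-|b|^q/(2\eta)},\qquad p(\eta)\propto\eta^{\gamma-1}e^{-(\alpha\eta+\beta/\eta)/2}.
$$

We allow $\alpha,\beta>0$, the gamma case ($\beta=0$ and $\alpha,\gamma>0$), and the inverse gamma case ($\alpha=0$ and $\gamma<0<\beta$). For $\alpha>0$, Zhang et al. (2012) showed that the density is

$$
f(b)\propto z^{\gamma-1/q}K_{\gamma-1/q}(z),\qquad z=\sqrt{\alpha(\beta+|b|^q)},\tag{2}
$$

where $K$ is the modified Bessel function of the second kind.

We call a density $f$ *regular* if it is symmetric and there are $a,C>0$ such that

$$
P(|b|>x)\le Cx^{-a}\quad\text{and}\quad P(b\in I)\le C|I|^a
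$$

for all $x>0$ and all intervals $I$. We say that $f$ *has a nonconvex penalty* if, on some open interval, $-\log f$ is finite, continuously differentiable and not convex.

**Proposition 1.** *Every EP-GIG prior is regular, and it either is log-concave or has a nonconvex penalty. For $q\le2$, it is log-concave if and only if $q=2$, $\alpha>0$ and $\gamma\ge1$.*

The criterion for $q=2$ is known (see Yu, 2017).

### 2.2 Learning Parity with Noise

All limits are taken as a size parameter $d\to\infty$. *Efficient* means computable by randomized circuits of size polynomial in $d$, which includes polynomial-time algorithms. A real input is supplied through an arbitrary measurable encoding of polynomial length. A sampler outputs a cell of a dyadic grid, and its draw is a uniform point of that cell.

We write $V\approx V'$ if every efficient test accepts $V$ and $V'$ with probabilities that differ by $o(1)$.

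Let $M=\lceil d^{3/2}\rceil$. Let $\mathbf s,\mathbf a_1,\mathbf a_2,\dots$ be independent and uniform in $\mathbb F_2^d$. Put $z_i=\langle\mathbf a_i,\mathbf s\rangle$, and obtain $z_i'$ by flipping each $z_i$ independently with probability $\nu$.

**Assumption (LPN).** *For some fixed $\nu\in(0,1/2)$, every efficient method recovers $\mathbf s$ from $(\mathbf a_i,z_i')_{i\le M}$ with probability $d^{-\omega(1)}$.*

This is a standard assumption in cryptography (Blum et al., 1993). We use it through the theorem of Goldreich and Levin (1989): if a secret cannot be efficiently recovered from some side information, then $O(\log d)$ random parities of it are jointly pseudorandom given that information. Thus, for $k=O(\log d)$ and $\mathbf A=(\mathbf a_i)_{i\le M+k}$, LPN implies

$$
(\mathbf A,z'_1,\dots,z'_M,z_{M+1},\dots,z_{M+k})\approx(\mathbf A,z'_1,\dots,z'_M,\ k\text{ fresh fair bits}).\tag{3}
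$$

## 3. Hardness of Bayesian Logistic Regression

Throughout, the prior is fixed and does not depend on $d$.

### 3.1 Nonconvex Penalties

**Theorem 1.** *Let $f$ be regular with a nonconvex penalty. There are random integer designs $\mathbf X$, with dimensions and entries bounded by a polynomial in $d$, and an efficiently computable index $j=j(\mathbf y)$, such that the following hold when $(\mathbf b,\mathbf y)$ is drawn from (1).*

1. *Some estimator $\hat b(\mathbf X,\mathbf y)$ satisfies $\hat b-b_j\to0$ in probability.*
2. *Under LPN, $(\mathbf X,\mathbf y,b_j)\approx(\mathbf X,\mathbf y,b')$, where $b'\sim f$ is independent of $(\mathbf X,\mathbf y)$.*

*If known offsets may be added to the linear predictors, the index $j$ can be fixed in advance.*

Thus the posterior of $b_j$ concentrates at the truth, while to an efficient observer it still looks like the prior.

**Theorem 2.** *Assume LPN, and take $f$, $\mathbf X$ and $j$ as in Theorem 1.*

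1. *The error probability of the Bayes rule for the sign of $b_j$ tends to $0$. That of every efficient rule tends to $1/2$.*
2. *For every efficient sampler, the expected total variation distance between its output law and the marginal posterior of $b_j$ tends to $1$.*

The theorem applies to EM, variational methods and Markov chains alike, provided that they run in polynomial time.

### 3.2 The Dichotomy for EP-GIG Priors

Call $f$ *tractable* if there are samplers of size polynomial in $n$, $p$, $\max_{i,j}|x_{ij}|$ and $1/\epsilon$ with the following property. For every integer design $\mathbf X$, their output on input $(\mathbf X,\mathbf y)$ is within total variation distance $\epsilon$ of the posterior, on average over $\mathbf y$ drawn from (1).

**Theorem 3.** *Assume LPN. An EP-GIG prior is tractable if and only if it is log-concave. In particular, for $q\le2$ it is tractable if and only if $q=2$, $\alpha>0$ and $\gamma\ge1$.*

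## 4. Construction of the Designs

We first build a *module*. Its rows are affine functions of the coefficients, and its labels are their exact signs. The coefficients of the module are independent with density

$$
f_\rho(b)=\rho f(\rho b),\qquad |\rho-1|\le1/m,
$$

where $m$ is chosen below. The rows do not depend on $\rho$. This tolerance lets us remove the constant terms in Section A.7, where we also restore the logistic noise. Constants $c,C>0$ depend only on $f$ and $\nu$.

### 4.1 Hidden Bits

A *block* is a vector $\mathbf u$ of $2m$ coefficients. Let $\mathbf h$ have $m$ entries $1$ followed by $m$ entries $-1$. For constants $\mu,\theta_0,\kappa>0$, define

$$
\theta(\mathbf u)=\frac{\mathbf h^T\mathbf u}{2m},\qquad 
\ell(\mathbf u)=\frac12+\frac{\theta(\mathbf u)}{2(\theta_0-1/m)},
$$

$$
\mathcal P=\{\mathbf u:\ |\theta(\mathbf u)|\le\theta_0,\ \ \|\mathbf u-\mu\mathbf 1-\theta(\mathbf u)\mathbf h\|_\infty\le\kappa\}.
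$$

Write $\ell=\xi+e$, where $\xi=1\{\theta>0\}$. Nonconvexity makes $\ell$ nearly binary on the polytope $\mathcal P$.

**Proposition 2.** *If $f$ is symmetric with a nonconvex penalty, one can choose $\mu,\theta_0,\kappa,c_0,C_0>0$ so that the following hold for all large $m$ and all $|\rho-1|\le1/m$.*

1. *$P_1(\mathcal P)\ge e^{-C_0m}$ and $C_0^{-1}\le P_\rho(\mathcal P)/P_1(\mathcal P)\le C_0$, where $P_\rho$ is the law of a block.*
2. *Given $\mathbf u\in\mathcal P$, the bit $\xi$ is fair, $e$ has mean zero, and $E\exp(c_0m|e|)\le C_0$.*
3. *Given $\mathbf u\in\mathcal P$, the law of $(\xi,e)$ is a mixture with a component of weight $c_0$ under which $\xi$ is fair and independent of $e$.*

We call a block *hidden* if it lies in $\mathcal P$, and *visible* otherwise. Write the inequalities defining $\mathcal P$ as $\lambda_r(\mathbf u)\le0$ for $1\le r\le4m+2$.

**Proposition 3.** *Let $B\ge\max(1,\mu+\theta_0+\kappa)$ and $0<\delta<1$. There is a list of $\mathrm{poly}(m,B,1/\delta)$ affine functions, all negative on $\mathcal P$ and each with a coefficient of size at least $1/(2m)$, with the following property. If $\|\mathbf u\|_\infty\le B$ and $\max_r\lambda_r(\mathbf u)\ge\delta$, then some function on the list is positive, and the signs determine every coordinate of $\mathbf u$ to within $\delta$.*

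We attach these *censoring rows* to every block. They disclose the visible blocks. About a hidden block they disclose only that it is hidden.

### 4.2 Registers

A *register* is a collection of $Q$ blocks. Its value is the affine function

$$
Z=\sum_{\text{blocks}}\ell(\mathbf u)=V+N+E.
$$

Here $V$ is the sum of $\ell$ over the visible blocks, while $N$ and $E$ are the sums of $\xi$ and $e$ over the hidden blocks. We take

$$
t=\lceil C_4\log d\rceil,\qquad m=C_3t,\qquad Q=\lceil C_1t/P_1(\mathcal P)\rceil,
$$

with constants fixed in Section A.1. By Proposition 2, $Q$ is polynomial in $d$. Up to a known shift and a small error, a register is an unknown binomial integer.

### 4.3 Parity Checks

A *check* $J$ is a set of at most three registers. It comes with an additional *mask* register $Z'_J$, used nowhere else. Its value is

$$
L_J=\sum_{v\in J}Z_v+2Z'_J .
$$

If the registers carry bits $x_v$, the *syndrome* of $J$ is $x_J=\sum_{v\in J}x_v \bmod 2$. The next result shows that masked sums disclose almost nothing about the bits beyond their syndromes.

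**Proposition 4.** *For large $t$ there is a function $\chi\ge0$ on $\mathbb Z$, supported on $\{0,\dots,2t\}$, with mass one on the even integers and mass one on the odd integers, such that the following hold.*

1. *Suppose that each of $r$ registers lies in at most three checks. Let $S_v,S'_J$ be independent $\mathrm{Bin}(t,1/2)$ variables. Conditionally on $S_v\equiv x_v \pmod 2$ for all $v$, the law of $(\sum_{v\in J}S_v+2S'_J)_J$ is within $Cre^{-ct}$ in total variation of the law of $(W_J+G_J)_J$. Here $W_J=\sum_{v\in J}\tilde S_v$ for independent unconditioned $\mathrm{Bin}(t,1/2)$ variables $\tilde S_v$. Given these, the $G_J$ are independent, and $G_J$ has law $\chi$ on the integers congruent to $x_J-W_J$ modulo 2.*
2. *$\sum_g|\chi(g+1)-\chi(g)|\le C/\sqrt t$.*
3. *With $\Lambda=(1-\nu)/\nu$, we have $\sum_g(\chi(g\pm1)-\Lambda\chi(g))_+\le Ce^{-ct}$.*

### 4.4 The Module

Let $k=\lceil t^{1/4}\rceil$ and $\zeta=t^{-1/16}$. Draw $\mathbf A=(a_{il})$ uniformly from $\mathbb F_2^{(M+k)\times d}$. Draw $U_1,\dots,U_{M+k}$ independently and uniformly from $\{0,1/d,\dots,1-1/d\}$.

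For $1\le l\le d$, take registers $\sigma_{il}$ with $0\le i\le M+k$ and $\tau_{il}$ with $1\le i\le M+k$. For every $i\ge1$ and every $l$, form two *internal checks*:

- The first is $\{\sigma_{i-1,l},\sigma_{il}\}$.
- The second consists of $\tau_{il}$, of $\tau_{i,l-1}$ if $l>1$, and of $\sigma_{il}$ if $a_{il}=1$.

The $i$th *output check* is $\{\tau_{id}\}$, and we denote its value by $L_i$. Every register lies in at most three checks. For large $d$ there are at most $d^3$ registers, masks included.

For bits $x$ on the registers $\sigma$ and $\tau$, put $\mathbf s=(x_{\sigma_{0l}})_{l\le d}$. Each internal check introduces exactly one new register. Hence $x\mapsto(\mathbf s,\text{internal syndromes})$ is a linear bijection, and

$$
x_{\tau_{id}}=\langle\mathbf a_i,\mathbf s\rangle+c_i,\tag{4}
$$

where $c_i$ is efficiently computable from $\mathbf A$ and the internal syndromes.

The module has one further coefficient $b_0$, its *target*. Besides the censoring rows, it contains the rows

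$$
10L_J-w\ \ (J\text{ internal}),\qquad \tfrac12(L_i+U_i)-w\ \ (i\le M),\qquad L_i+U_i+\zeta b_0-w\ \ (i>M),
$$

for all integers $w$ in a polynomially large range. Their labels report

$$
\lfloor10L_J\rfloor,\qquad\lfloor(L_i+U_i)/2\rfloor,\qquad\lfloor L_i+U_i+\zeta b_0\rfloor.\tag{5}
$$

The first group discloses the internal syndromes. The second gives noisy parities of $\mathbf s$. The third gives comparisons of $b_0$ with random thresholds, each encrypted by a further parity of $\mathbf s$.

**Proposition 5.** *Let $f$ be regular with a nonconvex penalty, and let $\mathbf y$ be the labels of the module. The following hold uniformly over $|\rho-1|\le1/m$.*

1. *The target $b_0$ can be estimated consistently from $(\mathbf A,\mathbf U,\mathbf y)$, without knowledge of $\rho$.*
2. *Under LPN, $(\mathbf A,\mathbf U,\mathbf y,b_0)\approx(\mathbf A,\mathbf U,\mathbf y,b_0')$, where $b_0'$ is an independent copy of $b_0$.*

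## 5. Conclusions

Under LPN, log-concavity is the exact condition for an EP-GIG prior to admit posterior sampling on all logistic designs, even when the model is correct. A nonconvex penalty on one short interval is enough for hardness. The proof uses only the decay of the link function in its tails, so it also covers probit regression.

The hard designs are artificial, their entries are polynomially large, and the polynomial depends on the prior. The theorems therefore make no claim about a particular data set or about Gaussian designs. They show that, under LPN, a computational guarantee for these priors in logistic regression must restrict the design. The censoring rows rely on saturated labels, so the argument does not apply to the Gaussian linear model.

## Appendix A. Proofs

### A.1 Mathematical Preliminaries

**Lemma 1.** *Let the coefficients be independent with a regular density. Suppose that each of $n$ affine functions has a coefficient of size at least $w$. Then the probability that one of them has absolute value at most $\delta$ is at most $Cn(2\delta/w)^a$.*

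*Proof.* For each function, condition on all the other coordinates and apply the bound on $P(b\in I)$. Then take a union bound. ∎

The densities $f_\rho$ are regular with constants that are uniform in $\rho$.

Using part 3 of Proposition 2, mark a hidden block as *free* when its pair $(\xi,e)$ comes from the component of weight $c_0$. Let $H$ denote the number of hidden blocks in a register.

**Lemma 2.** *There are constants $C_1,C_2$ and an integer $C_3$, depending only on $f$, such that with probability at least $1-3e^{-t}$ a register has at least $t$ free blocks, has $H\le C_2t$, and has $|E|\le1/20$.*

*Proof.* Take $C_1=8C_0/c_0$. The number of free blocks is binomial with mean at least $8t$, and $H$ is binomial with mean at most $C_0(C_1t+1)$. Chernoff bounds give the first two claims for a suitable $C_2$. Given $H\le C_2t$, Markov's inequality yields

$$
P(|E|>1/20\mid H)\le C_0^{C_2t}e^{-c_0m/20}.
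$$

This is at most $e^{-t}$ when $C_3$ is large. ∎

We choose the remaining parameters in the following order.

1. Take $C_4$ so large that $d^3e^{-ct}\to0$ for the exponents in Lemma 2 and Proposition 4. This fixes the number of coefficients, which is polynomial in $d$.
2. Take $B$ polynomial and so large that, with probability tending to one, all coefficients lie in $[-B,B]$.
3. Take $1/\delta$ polynomial and so large that, by Lemma 1, with probability tending to one every visible block has $\max_r\lambda_r\ge\delta$. Decrease $\delta$ so that Proposition 3 determines each $V$ to within $1/(5d)$.
4. Let $w$ in Section 4.4 range over all values that (5) can take when the coefficients lie in $[-B,B]$.

The module then has polynomially many rows. Their coefficients and constant terms are polynomially bounded, and each row has a coefficient of size at least $c/m$.

### A.2 The Proof of Proposition 1

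We have $b=\eta^{1/q}b^*$, where $b^*$ is independent of $\eta$ and has a bounded density and all moments. In each allowed case, $\eta$ has finite moments of small positive and small negative order. Markov's inequality gives the tail bound. For small $a$,

$$
P(b\in I)\le E\min(1,C|I|\eta^{-1/q})\le C|I|^aE\eta^{-a/q}.
$$

Hence $f$ is regular.

The density is even, and it is positive, smooth and decreasing on $(0,\infty)$. If $\log f$ is concave on $(0,\infty)$, then $\log f(|b|)$ is concave on $\mathbb R$. Otherwise $f$ has a nonconvex penalty.

A log-concave density has exponentially decaying tails. If $\alpha=0$, the tails of $f$ are polynomial. If $\alpha>0$, then (2) and $K_v(z)\sim\sqrt{\pi/(2z)}\,e^{-z}$ give

$$
\log f(b)=-\sqrt\alpha\,|b|^{q/2}+O(\log|b|).
$$

This excludes $q<2$.

For $q=2$, the same expansion gives $\log f(b)+\sqrt\alpha\,b=(\gamma-1)\log b+O(1)$ as $b\to\infty$. A concave function cannot tend to $-\infty$ sublinearly, which excludes $\gamma<1$.

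For $q=2$ and $\gamma\ge1$, the integral formula for $K$ (DLMF, 10.32.8) gives

$$
z^{\gamma-1/2}K_{\gamma-1/2}(z)\propto\int_z^\infty e^{-x}\{(x-z)(x+z)\}^{\gamma-1}dx .
$$

The integrand is jointly log-concave on $\{x>z>0\}$, so the integral is log-concave in $z$ by Prékopa's theorem. It is also decreasing in $z$, and $z=\sqrt{\alpha(\beta+b^2)}$ is convex in $b$. Hence $f$ is log-concave. ∎

### A.3 The Proof of Proposition 2

Let $\psi=\log f$ be continuously differentiable and not concave on an open interval $I$. Then midpoint concavity fails somewhere. So there are $\mu$ and $\theta_1>0$ with $[\mu-\theta_1,\mu+\theta_1]\subset I$ such that

$$
g(\theta)=\psi(\mu+\theta)+\psi(\mu-\theta)\quad\text{satisfies}\quad g(\theta_1)>g(0).
$$

By continuity and symmetry we may assume $\mu>0$.

Choose $c'>0$ with $g(\theta_1)-2c'\theta_1>g(0)$. Let $\theta_0>0$ maximize $g(\theta)-2c'\theta$ on $[0,\theta_1]$. Then

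$$
g(\theta)-g(\theta_0)\le-2c'(\theta_0-\theta),\qquad0\le\theta\le\theta_0.\tag{6}
$$

Choose $\kappa$ so small that $I'=[\mu-\theta_0-\kappa,\mu+\theta_0+\kappa]\subset I$, and that $\psi'$ varies by at most $c'/2$ between points of $I'$ at distance at most $\kappa$.

The polytope contains the cube of half-width $\min(\theta_0,\kappa/2)$ centred at $\mu\mathbf 1$. Hence $P_1(\mathcal P)\ge e^{-Cm}$. On $I'$ we have $|\log f_\rho-\log f|\le C/m$, so the densities of $P_\rho$ and $P_1$ on $\mathcal P$ agree up to a constant factor. This proves part 1.

Write $\mathbf u=\mu\mathbf 1+\theta\mathbf h+\mathbf w$ with $\mathbf w\perp\mathbf h$. In these coordinates $\mathcal P$ is the product of $[-\theta_0,\theta_0]$ and $\{\|\mathbf w\|_\infty\le\kappa\}$. The log density of $P_1$ is

$$
\Psi(\theta,\mathbf w)=\sum_i\psi(\mu+\theta h_i+w_i),
$$

and $|\partial_\theta\Psi-mg'(\theta)|\le c'm$ on $\mathcal P$. Together with (6), this gives

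$$
-Cm(\theta_0-\theta)\le\Psi(\theta,\mathbf w)-\Psi(\theta_0,\mathbf w)\le-c'm(\theta_0-\theta),\qquad0\le\theta\le\theta_0 .
$$

Exchanging the two halves of $\mathbf u$ preserves $\mathcal P$ and $P_\rho$, and changes the sign of $\theta$. So the conditional density $\varphi$ of $\theta$ on $\mathcal P$ is even. Integrating over $\mathbf w$, normalizing, and passing from $P_1$ to $P_\rho$, we obtain

$$
cm\,e^{-Cm(\theta_0-|\theta|)}\le\varphi(\theta)\le Cm\,e^{-c'm(\theta_0-|\theta|)},\qquad|\theta|\le\theta_0.\tag{7}
$$

Since $\varphi$ is even, $\xi$ is fair and $e$ has mean zero. Moreover $|e|\le C(\theta_0-|\theta|+1/m)$, so the upper bound in (7) gives the exponential moment. This proves part 2.

By the lower bound in (7), $\varphi\ge cm$ within distance $1/m$ of each point $\pm(\theta_0-1/m)$. These two neighbourhoods correspond to $\xi=0$ and $\xi=1$, and to the same interval of values of $e$. Hence the law of $(\xi,e)$ dominates a constant multiple of the product of a fair bit and the uniform law on that interval. Decreasing $c_0$ if necessary proves part 3. ∎

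### A.4 The Proof of Proposition 3

Let $\delta'=\delta^2/(100B^2)$. Use the functions

$$
\lambda_r(\mathbf u)-x\qquad\text{and}\qquad\lambda_r(\mathbf u)-x(2B+u_i),
$$

for all $r$ and $i$ and all positive multiples $x$ of $\delta'$ up to $CB$. They are negative on $\mathcal P$. Every coordinate enters $\lambda_r$ with a coefficient of size at least $1/(2m)$, and at most one coefficient has been changed.

Under the hypothesis, some function $\lambda_r-\delta'$ is positive, and the signs identify an $r$ with $z=\lambda_r(\mathbf u)\ge\delta/2$. They also give $z$ and $z_i=z/(2B+u_i)\ge\delta/(6B)$ to within $\delta'$. The ratio of these two approximations differs from $z/z_i=2B+u_i$ by at most

$$
\frac{(1+3B)\delta'}{\delta/(12B)}\le\delta .\qquad∎
$$

### A.5 The Proof of Proposition 4

We interpolate the binomial law at half-integers. By Cauchy's beta integral (DLMF, 5.12.5), for $g\in\mathbb Z$,

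$$
\chi_0(g):=\frac{2^{-t}\,\Gamma(t+1)}{\Gamma(g/2+1)\Gamma(t-g/2+1)}=\frac1\pi\int_{-\pi/2}^{\pi/2}(\cos\omega)^te^{-i(g-t)\omega}d\omega .
$$

Therefore, for $|\omega|\le\pi$,

$$
\sum_g\chi_0(g)e^{ig\omega}=2e^{it\omega}(\cos\omega)^t\,1\{|\omega|\le\pi/2\}.\tag{8}
$$

Taking $\omega=0$ and $\omega=\pi$ shows that each parity class has mass one. On the even integers, $\chi_0$ is the law of $2\,\mathrm{Bin}(t,1/2)$.

The function $\chi_0$ is symmetric about $t$. It is positive and log-concave on $[0,2t]$. For $u\in\{1/2,3/2,\dots\}$, the reflection formula gives

$$
|\chi_0(-2u)|=\frac{2^{-t}}\pi\int_0^1x^{u-1}(1-x)^tdx .
$$

These terms sum to at most $2^{-t}$. Define $\chi$ by restricting $\chi_0$ to $[0,2t]$ and renormalizing the odd class. The renormalizing factor is $1+O(2^{-t})$, and $\|\chi-\chi_0\|_1=O(2^{-t})$.

Part 2 follows because $\chi_0$ is unimodal on $[0,2t]$ with maximum $O(t^{-1/2})$.

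For part 3, Stirling's formula gives

$$
\chi(g+1)/\chi(g)=(1+o(1))\sqrt{(2t-g)/g}
$$

uniformly for $|g-t|\le t/2$. So for a small $\epsilon>0$ depending on $\Lambda$, the terms with $|g-t|\le\epsilon t$ vanish. The other terms sum to at most $Ce^{-ct}$, by the binomial tail bound and unimodality.

For part 1, fix $x$. Consider the Markov kernel that takes integers $(S_v)$, forms $W_J=\sum_{v\in J}S_v$, and adds independent $G_J$ with law $\chi$ on the class of $x_J-W_J$. When $S_v\equiv x_v$ for all $v$, each $G_J$ has the law of $2S'_J$. The two laws in the statement are therefore the images, under this one kernel, of conditioned and unconditioned binomials.

Remove the conditioning one register at a time. Let $B_t$ be the binomial mass function. The conditioned and unconditioned mass functions differ by $\pm(-1)^jB_t(j)$. Suppose that the register lies in $r'\le3$ checks, and condition on all other registers. The output law then changes by at most $\|F\|_1$, where

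$$
F(g_1,\dots,g_{r'})=\sum_j(-1)^jB_t(j)\prod_{i\le r'}\chi(g_i-j).
$$

The Fourier transform of $F$ has modulus

$$
\Big|\sin\frac{\omega_1+\dots+\omega_{r'}}2\Big|^t\prod_{i\le r'}|\hat\chi(\omega_i)|,\qquad\text{with }|\hat\chi|\le2 .
$$

If all $|\omega_i|\le\pi/6$, the first factor is at most $2^{-t/2}$. Otherwise one of the remaining factors is at most $Ce^{-ct}$, by (8). Thus $\|F\|_\infty\le Ce^{-ct}$. The support of $F$ has at most $(3t+1)^3$ points, so $\|F\|_1\le Ce^{-ct}$ after decreasing $c$. Summing over the registers completes the proof. ∎

### A.6 The Proof of Proposition 5

**Part 1.** For a check $J$, put $T_J=\sum_{v\in J}N_v+2N'_J$, and write $T_i$ for the $i$th output check. Let $x_v=N_v\bmod2$, and define $\mathbf s$ as in Section 4.4.

By Section A.1, with probability tending to one the censoring labels identify the hidden blocks and give numbers $\hat V_J$ with

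$$
|L_J-\hat V_J-T_J|\le1/4+1/d.\tag{9}
$$

The first group in (5) then determines every internal $T_J$. This gives the internal syndromes and the bits $c_i$ in (4).

*Recovering $\mathbf s$.* Call $i\le M$ *usable* if the fractional part of $\hat V_i+U_i$ lies in $[0.3,0.7]$. Let $n_i=\lfloor\hat V_i+U_i\rfloor$. For usable $i$, (9) shows that the reported value is $\lfloor(T_i+n_i)/2\rfloor$.

Condition on the visible blocks and on which blocks are hidden, with $t\le H\le C_2t$ in every register. The indices are then usable independently, each with probability at least $1/3$, and independently of $\mathbf A$. By Hoeffding's inequality, with probability at least $1-2^de^{-M/72}$ every nonzero vector of $\mathbb F_2^d$ has inner product $1$ with at least $M/12$ usable rows.

Condition further on $\mathbf A$, $\mathbf U$ and $x$. A $\mathrm{Bin}(H,1/2)$ variable with $H\ge2$ keeps its mean when it is conditioned on its parity. So the conditional mean $\bar T_i$ of $T_i$ is known from the numbers of hidden blocks. Define

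$$
Y_i=\bar T_i+n_i-2\lfloor(T_i+n_i)/2\rfloor=(\bar T_i-T_i)+\big((T_i+n_i)\bmod2\big).
$$

These variables are conditionally independent, and each ranges over an interval of length at most $3C_2t$. By (4), their means are

$$
\mu_i(\mathbf s)=(\langle\mathbf a_i,\mathbf s\rangle+c_i+n_i)\bmod2\in\{0,1\}.
$$

Estimate $\mathbf s$ by minimizing $\sum_{\text{usable }i}(Y_i-\mu_i(\mathbf s'))^2$ over all $\mathbf s'$. A wrong candidate differs from the true means on a set $\Delta$ of size at least $M/12$. It can win only if a fixed signed sum of the $Y_i-\mu_i(\mathbf s)$ over $\Delta$ is at least $|\Delta|/2$. By Hoeffding's inequality, the total error probability is at most $2^d\exp(-cM/t^2)\to0$.

This calculation concerns the variables $Y_i$ as defined, and does not condition on (9). When (9) holds, the usable $Y_i$ are computable from the labels.

*Recovering $b_0$.* Knowing $\mathbf s$, we know $T_i\bmod2$ for $i>M$. Given $H\le C_2t$, a register error $E$ has mean zero and variance at most $CH/m^2\le C/t$. Apply Chebyshev's inequality to the $2k$ registers in the last $k$ output checks. With probability tending to one,

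$$
e_i:=L_i-\hat V_i-T_i\quad\text{satisfies}\quad|e_i|\le4t^{-1/4}\quad\text{for all }i>M .
$$

Also $|\zeta b_0|\le1/4$ with probability tending to one.

Write $\hat V_i+U_i=n_i'-r_i$, with $n_i'$ an integer and $r_i\in[-1/2,1/2)$. The reported value is

$$
T_i+n_i'+\lfloor\zeta b_0+e_i-r_i\rfloor,
$$

and its last term is $0$ or $-1$. Its parity therefore tells us whether $r_i\le\zeta b_0+e_i$. Let $\hat r$ be the largest $r_i$ for which this holds. Then $\hat r\le\zeta b_0+4t^{-1/4}$.

Given the coefficients, the $r_i$ are independent and uniform on grids of mesh $1/d$. With probability at least $1-(1-t^{-1/8}/2)^k\to1$, one of them falls in the interval of length $t^{-1/8}$ that ends at $\zeta b_0-4t^{-1/4}$. Hence $|\hat r/\zeta-b_0|=O(t^{-1/16})$ with probability tending to one.

**Part 2.** In each register, set aside the bits $\xi$ of the first $t$ free blocks. Let $\Omega$ record the visible blocks, the marks, and all the pairs $(\xi,e)$ of hidden blocks apart from the bits set aside. By Lemma 2 we may assume that every register has $t$ free blocks, an event determined by $\Omega$.

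Fix $\Omega$, $\mathbf U$ and a value of $b_0$ with $|\zeta b_0|\le1$. The censoring labels are now constants. Each register equals a fixed real number plus an independent $\mathrm{Bin}(t,1/2)$ variable $S$. Hence

$$
L_J=R_J+\sum_{v\in J}S_v+2S'_J,
$$

where $R_J$ is fixed once $J$ is given. In this part, let $x_v=S_v\bmod2$. The corresponding $\mathbf s$ and the internal syndromes are uniform, mutually independent, and independent of $\mathbf A$.

By Proposition 4, we may replace the $L_J$ by $R_J+W_J+G_J$ at a cost of $o(1)$ in total variation. We now generate the resulting labels from the left side of (3).

First draw the $\tilde S_v$ and the internal syndromes, and compute the $c_i$. For an internal check, the parity class of $G_J$ is then known, so draw $G_J$. For an output check with $i>M$, the class is known from $z_i$ and (4), so draw $G_i$.

For $i\le M$, we need only $\lfloor(R_i+W_i+U_i+G_i)/2\rfloor$. This records which cell contains $G_i$, in a known partition of $\mathbb Z$ into adjacent pairs. Let $P_z$ be the law of that cell when $z_i=z$. On each pair, $P_0$ and $P_1$ take the two values of $\chi$ there. Put

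$$
P_z^*=\frac{(1-\nu)P_z-\nu P_{1-z}}{1-2\nu},\qquad\text{so that}\qquad(1-\nu)P^*_z+\nu P^*_{1-z}=P_z .
$$

Each $P_z^*$ has total mass one. By part 3 of Proposition 4, its negative part has mass at most $Ce^{-ct}$. Draw the cell from the normalized positive part of $P^*_{z_i'}$. Averaging over the LPN noise reproduces $P_{z_i}$, independently over $i$, with total error at most $CMe^{-ct}=o(1)$.

This simulation is a circuit of polynomial size. With $\Omega$, $\mathbf U$ and $b_0$ fixed, each label is a table lookup in one integer of size $O(t)$ and at most one entry of $\mathbf A$. All draws come from tabulated laws on $O(t)$ points, which can be sampled with error $2^{-d}$. The size bound does not depend on the fixed values. Since (3) holds for every circuit family, it holds uniformly over circuits of a given polynomial size.

We may therefore replace $z_{M+1},\dots,z_{M+k}$ by fresh fair bits. After this replacement, the $G_i$ with $i>M$ have law $\chi/2$ and are independent of one another and of everything else. The target enters the labels only through the $k$ integers

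$$
G_i+W_i+\lfloor R_i+U_i+\zeta b_0\rfloor .
$$

Replacing $b_0$ by $0$ shifts each of them by at most one. By part 2 of Proposition 4, this costs at most $Ck/\sqrt t=o(1)$ in total variation.

Thus $(\mathbf A,\mathbf y)$ is indistinguishable from a law that does not depend on $b_0$, uniformly in the fixed values. Now average over $\Omega$, $\mathbf U$ and $b_0$, using $P(|\zeta b_0|>1)\to0$. We find that $(\mathbf A,\mathbf U,\mathbf y,b_0)$ is indistinguishable from a law whose last entry is independent of the others and has density $f_\rho$. Replacing the last entry by a fresh copy leaves that law unchanged. So $(\mathbf A,\mathbf U,\mathbf y,b_0')$ is indistinguishable from the same law. ∎

### A.7 The Proof of Theorem 1

*Removing the constant terms.* Take $d$ independent modules on disjoint coefficients, all with prior $f$. Give each module a new coefficient $b_*$. In each of its rows, replace the constant term $o$ by $ob_*/\mu$. If $\rho=b_*/\mu>0$, the labels are those of the original module evaluated at $\mathbf b/\rho$. Given $b_*$, the entries of $\mathbf b/\rho$ are independent with density $f_\rho$.

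Give each module $d$ further coefficients $b^{(1)},\dots,b^{(d)}$ and the rows $b^{(l)}-b_*$. Let $\bar F(x)=\int_x^\infty f$. By Hoeffding's inequality, with probability tending to one the fraction of positive labels among these rows is within $d^{-1/3}$ of $\bar F(b_*)$ in every module.

Select the first module whose fraction is within $m^{-2}$ of $\bar F(\mu)$, or the first module if there is none. Let $j$ index its target. Since $f$ is positive and continuous near $\mu$, each module qualifies with probability at least $c/m^2$. So with probability tending to one some module qualifies, and the selected module has

$$
|\rho-1|\le C/m^2\le1/m .
$$

The selection depends only on the newly added coefficients. Condition on them and on all the unselected modules. Proposition 5 then applies to the selected module. The target in its coordinates is $b_j/\rho$, and $\rho\to1$. This proves both assertions when the labels are exact signs.

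If offsets are allowed, use a single module with $\rho=1$ instead. Its target has a fixed index.

*Restoring the logistic noise.* Choose a polynomial $B'$ that bounds all $p$ coefficients with probability tending to one. By Lemma 1, there is an inverse polynomial $\delta_1$ such that, with probability tending to one, every row has absolute value at least $\delta_1$.

Multiply each row by $(pB'+1+d)/\delta_1$ and round its entries to the nearest integers. The resulting design $\mathbf X$ has polynomially bounded entries. It is efficiently computable from the variables $(\mathbf A,\mathbf U)$ of the modules, because each row depends on at most one $a_{il}$ or one $U_i$.

On the two events above, each linear predictor keeps its sign and has absolute value at least $d$. The logistic labels then all equal the exact signs, except with probability at most $ne^{-d}$. Both assertions therefore pass to model (1).

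Finally, $\mathbf b$ is conditionally independent of $(\mathbf A,\mathbf U)$ given $(\mathbf X,\mathbf y)$. So the estimator can be taken to depend on $(\mathbf X,\mathbf y)$ alone. ∎

### A.8 The Proof of Theorem 2

The index $j$ is chosen independently of the targets, so $b_j$ has density $f$. Since $\hat b-b_j\to0$ in probability, the sign of $\hat b$ is correct with probability tending to one. The Bayes rule does at least as well.

Any rule based on $(\mathbf X,\mathbf y)$ matches the sign of $b'$ with probability exactly $1/2$. Part 2 of Theorem 1 then gives the claim for efficient rules.

For the second assertion, choose $\epsilon_d\to0$ with $\epsilon_d\ge1/d$ and $P(|\hat b-b_j|>\epsilon_d)\to0$. The interval $I=[\hat b-\epsilon_d,\hat b+\epsilon_d]$ has expected posterior mass tending to one. If $\tilde b$ is the output of an efficient sampler, then

$$
P(\tilde b\in I)\le P(|\tilde b-b_j|\le2\epsilon_d)+o(1)\le P(|\tilde b-b'|\le3\epsilon_d)+o(1)\le C\epsilon_d^a+o(1).
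$$

The middle step applies Theorem 1 to the test that runs the sampler and compares its output with the last argument at precision $\epsilon_d/4$. Hence the expected total variation distance tends to one. ∎

### A.9 The Proof of Theorem 3

Suppose that $f$ is not log-concave. By Proposition 1, Theorem 2 applies. If $f$ were tractable, we could run its sampler with $\epsilon=1/2$ on the designs of Theorem 1 and return coordinate $j(\mathbf y)$. This contradicts part 2 of Theorem 2.

Suppose that $f$ is log-concave. We use the following theorem (Applegate and Kannan, 1991; Lovász and Vempala, 2007). Consider a density on $[-R,R]^p$ that can be evaluated up to a constant factor, and whose logarithm is concave and $L$-Lipschitz. It can be sampled within total variation $\epsilon$ in time polynomial in $p$, $R$, $L$ and $1/\epsilon$.

The posterior is log-concave. The likelihood is at most one everywhere, and it is at least $\exp\{-n(1+p\max|x_{ij}|)\}$ on $[-1,1]^p$. Since $f$ has exponentially decaying tails, a cube of polynomial radius $R$ carries posterior mass at least $1-\epsilon/2$, for every $\mathbf y$.

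The convex function $-\log f$ is bounded below, and it is bounded above by $C(1+|b|^q)$. It therefore has a polynomial Lipschitz constant on $[-R,R]$, and so does the log likelihood on the cube. Hence $f$ is tractable. The last sentence of the theorem follows from Proposition 1. ∎

## Appendix B. Several Special Priors

The hardness statements below assume LPN and fixed hyperparameters.

**Example 1.** Zhang et al. (2012) use seven priors in their classification experiments. The hyperbolic prior of their Method 6 ($q=2$, $\gamma=1$) is tractable. The other six are not.

**Example 2.** The normal-gamma prior is tractable exactly when $\gamma\ge1$. The boundary case $\gamma=1$ is the Laplace prior. No Student or generalized double Pareto prior is tractable.

**Example 3.** The first two paragraphs of Section A.2 apply to any Gaussian or Laplace scale mixture whose scale has a finite moment of some positive order and of some negative order. The horseshoe is such a mixture, and it has polynomial tails. Theorems 1 and 2 therefore apply to it.

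**Example 4.** A Laplace scale mixture with a nonconstant scale is strictly log-convex on $(0,\infty)$, by the Cauchy–Schwarz inequality. So among the Laplace scale mixtures that satisfy the moment condition of Example 3, only the Laplace prior itself is tractable.

## References

B. Applebaum, Y. Ishai and E. Kushilevitz. Cryptography in NC⁰. *SIAM Journal on Computing*, 36, 2006.

D. Applegate and R. Kannan. Sampling and integration of near log-concave functions. In *STOC*, 1991.

A. Armagan, D. Dunson and J. Lee. Generalized double Pareto shrinkage. *Statistica Sinica*, 23, 2013.

A. Banerjee, C. Peikert and A. Rosen. Pseudorandom functions and lattices. In *EUROCRYPT*, 2012.

J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*, 116, 2019.

A. Blum, M. Furst, M. Kearns and R. Lipton. Cryptographic primitives based on hard learning problems. In *CRYPTO*, 1993.

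C. Carvalho, N. Polson and J. Scott. The horseshoe estimator for sparse signals. *Biometrika*, 97, 2010.

Y. Chen, D. Ge, M. Wang, Z. Wang, Y. Ye and H. Yin. Strong NP-hardness for sparse optimization with concave penalty functions. In *ICML*, 2017.

DLMF. *NIST Digital Library of Mathematical Functions*.

O. Goldreich and L. Levin. A hard-core predicate for all one-way functions. In *STOC*, 1989.

J. Griffin and P. Brown. Inference with normal-gamma prior distributions in regression problems. *Bayesian Analysis*, 5, 2010.

S. Gupta, A. Jalal, A. Parulekar, E. Price and Z. Xun. Diffusion posterior sampling is computationally intractable. In *ICML*, 2024.

S. Kumar, P. Sarkar, K. Tian and Y. Zhu. Spike-and-slab posterior sampling in high dimensions. In *COLT*, 2025.

S. Kumar, P. Sarkar, K. Tian and Y. Zhu. High-magnetization sampling at low temperatures: Ising models and Bayesian sparse linear regression. arXiv:2609.08873, 2026.

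L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30, 2007.

A. Montanari and Y. Wu. Provably efficient posterior sampling for sparse linear regression via measure decomposition. arXiv:2406.19550, 2024.

T. Park and G. Casella. The Bayesian lasso. *Journal of the American Statistical Association*, 103, 2008.

C. Peikert. An efficient and parallel Gaussian sampler for lattices. In *CRYPTO*, 2010.

Y. Yang, M. Wainwright and M. Jordan. On the computational complexity of high-dimensional Bayesian variable selection. *Annals of Statistics*, 44, 2016.

Y. Yu. On normal variance–mean mixtures. *Statistics & Probability Letters*, 121, 2017.

Y. Zhang, M. Wainwright and M. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. In *COLT*, 2014.

Z. Zhang, S. Wang, D. Liu and M. Jordan. EP-GIG priors and applications in Bayesian sparse learning. arXiv:1204.4243, 2012.
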